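\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{High-Accuracy Logistic Regression from Noisy Averages\\
Takes $\tilde\Theta(B^{2/3})$ Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many rounds of communication are needed to fit a logistic model to high accuracy $\epsilon$ from noisy averages. The features lie in the unit ball of $\R^d$ and the weights have norm at most $B$. In each round, the machines may run any computation on $\mathrm{poly}(d,B)$ fresh samples, and the server learns $\mathrm{poly}(d,B,1/\epsilon)$ bounded averages up to an inverse-polynomial worst-case error. We prove that $\tilde\Omega(B^{2/3})$ rounds are necessary, even for a well-specified model. An accelerated Newton method attains this bound by averaging only gradients and Hessians. The hard instances have $d$ and $1/\epsilon$ quasi-polynomial in $B$, and polynomial values suffice for every exponent below $2/3$. For $\ell_p$-bounded weights and dually bounded features, $2\le p\le\infty$, the optimal exponent is $p/(p+1)$. The same bounds hold for polynomially many machines that send logarithmic-length messages or satisfy pure local differential privacy.
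\end{abstract}

\section{Introduction}

Least squares can be solved with one round of averaging, since its solution depends only on second moments. Distributed Newton methods build on this by replacing a convex problem with a sequence of quadratic ones. For an $\alpha$-quasi-self-concordant objective with a minimizer of norm $B$, the \textsc{FedSN} method of \citet{bullins} has an error bound containing the term $\exp(-R/\tilde O(\alpha B))$, where $R$ is the number of rounds. This term comes from the length of the sequence, so it would remain if every quadratic problem were solved perfectly. Acceleration shortens the sequence to $\tilde O((\alpha B)^{2/3})$ \citep{carmon}.

We ask whether this many rounds are needed for logistic regression, the motivating example for \textsc{FedSN}. A machine that holds samples can compute much more than gradients and Hessian-vector products. It can report higher derivatives \citep{zhang}, locally fitted models, or statistics unrelated to the loss. Oracle lower bounds do not cover such methods. For arbitrary statistics, \citet{dagan} proved that one round does not suffice for convex linear models, and left open whether a small number of rounds does.

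\begin{table}[h]
\centering
\caption{Rounds for linear models with unit-norm features and Euclidean weight bound $B$. Logarithmic factors are omitted.}
\begin{tabular}{lll}
\toprule
Reference & Rounds & Access\\
\midrule
\citet{bullins} & $B$, up to an error floor set by the local solver & stochastic derivatives\\
\citet{carmon} & $B^{2/3}$ suffice & exact gradients, Hessians\\
\citet{dagan} & one does not suffice (for a convex margin loss) & arbitrary noisy averages\\
\midrule
Theorem~\ref{thm:upper} & $B^{2/3}$ suffice & noisy gradients, Hessians\\
\textbf{Theorem~\ref{thm:lower}} & $B^{2/3}$ are necessary at high accuracy & arbitrary noisy averages\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Our results}

Our main result, Theorem~\ref{thm:lower}, is a lower bound of $\tilde\Omega(B^{p/(p+1)})$ rounds for well-specified logistic regression with $\ell_p$-bounded weights, $2\le p\le\infty$. It applies to every algorithm that outputs a weight vector, uses polynomially many statistics, and tolerates inverse-polynomial errors in their averages. The degree of these polynomials is arbitrary, as is the local computation. The bound concerns high accuracy, with $1/\epsilon$ larger than the local sample size, and high dimension.

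Trust-region Newton methods match the bound (Theorem~\ref{thm:upper}). In Euclidean geometry the answer is therefore $\tilde\Theta(B^{2/3})$. For $\ell_\infty$-bounded weights and $\ell_1$-bounded features it is $\tilde\Theta(B)$, so the unaccelerated trust-region iteration is already optimal there. Theorem~\ref{thm:private} extends the lower bound to short messages and to fully interactive local privacy.

The idea of the proof is as follows. The data hide $N$ keys, each masked by its predecessor, so that a round of averaging uncovers only one more key. Each sample imposes a linear inequality on the weights, and we want these inequalities to force the weights to encode the last key. The obstacle is convexity. A weight vector can act like a mixture of right and wrong keys, and the wrong keys create slack that admits more wrong keys at the next step. If this effect compounds, the weights must be exponentially large in $N$.

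We make each inequality conditional on a short fingerprint of the keys, so that a wrong key creates slack only when its fingerprint collides with the true one. We then reuse keys in later fingerprints according to a tree. An entire run of wrong keys, however long, can cause only polylogarithmically many collisions. The resulting weight vector has $\tilde O(N)$ nonzero entries, each of size $\tilde O(N)$, which gives $B=\tilde O(N^{1+1/p})$.

\section{Preliminaries}

A sample is a pair $z=(a,y)\in\R^d\times\{\pm1\}$ drawn from an unknown distribution $\cD$. The objective is
\[
F(x)=\E_{\cD}\log\big(1+e^{-y\ip{a}{x}}\big).
\]
Fix $p\in[2,\infty]$ with dual exponent $p^*$, and read $p/(p+1)$ as $1$ when $p=\infty$. Let $B\ge2$, $\cX=\{x:\|x\|_p\le B\}$ and $F^*=\min_{\cX}F$. We call $\hat x\in\R^d$ \emph{$\epsilon$-accurate} if $F(\hat x)\le F^*+\epsilon$. It need not lie in $\cX$.

\begin{assumption}\label{a1}
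The features satisfy $\|a\|_{p^*}\le1$.
\end{assumption}

Under this assumption $F$ is $1$-quasi-self-concordant with respect to $\|\cdot\|_p$ \citep{bach}. Our lower bounds hold even under the following stronger assumption, which makes $x^*$ a global minimizer of $F$.

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds, and $\Pr[y=1\mid a]=1/(1+e^{-\ip{a}{x^*}})$ for some $x^*\in\cX$.
\end{assumption}

For a function $\phi$ of $K$ samples, $\cD^K[\phi]$ denotes its mean on independent samples from $\cD$.

\begin{definition}\label{def:avg}
An \emph{averaging algorithm} with parameters $(K,S,\tau)$ proceeds in $R$ rounds. In each round the server chooses $S$ functions $\phi$ of $K$ samples with values in $[-1,1]$, based on its coins and on earlier answers. For each $\phi$ it receives an arbitrary number within $\tau$ of $\cD^K[\phi]$. After the last round it outputs $\hat x\in\R^d$.
\end{definition}

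These are $K$-wise statistical queries \citep{kearns,bkw}, asked in batches. If $M$ machines each evaluate $\phi$ on $K$ fresh samples, their average is a valid answer with high probability for $\tau=\tilde O(M^{-1/2})$. The function $\phi$ may be a clipped and rescaled coordinate of the result of any local computation, such as the local steps of \textsc{FedSN} or Local SGD.

Some limit on precision and on $K$ is needed for any lower bound. With exact averages of long messages, the machines can upload their samples in one round. With $K$ a large enough polynomial in $d$, $B$ and $1/\epsilon$, a single machine can solve the problem alone.

\section{Main results}\label{sec:results}

We first give the Newton upper bound. We then construct the hard instances and state three lemmas about them, which combine to give the lower bound. All proofs are in the appendices.

\subsection{The Newton upper bound}

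One round of averaging is enough for a trust-region step of the kind analyzed by \citet{karimireddy}.

\begin{lemma}\label{lem:newton}
Let Assumption~\ref{a1} hold. Let $\cY$ be a compact convex set of $\ell_p$-diameter at most $\varrho$, where $\varrho\ge1$, and let $\chi$ be a known continuous convex function on $\cY$. Given $x\in\cY$ with suboptimality $\delta$ for $\min_{\cY}(F+\chi)$, one round with $K=1$ and $S=d+d^2$ yields a point of $\cY$ with suboptimality at most $(1-1/(e^2\varrho))\delta+6d^2\tau$.
\end{lemma}

For $p=\infty$ we repeat this step on $\cX$. For finite $p$ we use it inside a contracting proximal iteration \citep{doikov}. Let $V(u,v)=\psi(u)-\psi(v)-\ip{\nabla\psi(v)}{u-v}$, where $\psi(v)=\|2v/B\|_p^p$.

\begin{algorithm}[H]
\caption{Accelerated Newton method from averages, for $p<\infty$}\label{alg}
\begin{algorithmic}
\STATE $\eta=B^{-p/(p+1)}$, \ $T=\lceil2(2^p+2)/\eta\rceil$, \ $x\gets0$
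\FOR{$\Delta=1,\frac12,\frac14,\dots$ while $\Delta>\epsilon$}
\STATE $x_0=x$, \ $v_0=0$
\FOR{$t=0,\dots,T-1$}
\STATE Use Lemma~\ref{lem:newton} to find $v_{t+1}\approx\arg\min_{v\in\cX}F((1-\eta)x_t+\eta v)+\Delta V(v,v_t)$ (see Appendix~\ref{app:upper})
\STATE $x_{t+1}=(1-\eta)x_t+\eta v_{t+1}$
\ENDFOR
\STATE $x\gets\frac1T\sum_{t<T}x_t$
\ENDFOR
\STATE \textbf{Return} $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{a1} hold and let $\epsilon\le1/2$. An averaging algorithm with $K=1$, $S=d+d^2$ and $1/\tau\le(dB/\epsilon)^{O(1)}$ finds an $\epsilon$-accurate point in $O(B^{p/(p+1)}\log^2(B/\epsilon))$ rounds. The constants depend only on $p$.
\end{theorem}

These exponents are known from acceleration with ball oracles \citep{carmon,adil,contreras}. We include a short proof because we need the method to tolerate errors in the averages.

\subsection{The hard instances}

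Fix an integer $C\ge1$, which will be the degree of the algorithm's polynomial budget. The construction depends on integers $b\ge2$ and $h\ge1$ through Table~\ref{tab:params}. We assume $8D^5\le N$, which gives $(N+1)m\le N^3\le q$. Note that
\begin{equation}\label{eq:D}
2^{D/2}=d^{20C^2}.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Parameter & Description\\
\midrule
$N=b^h$ & Number of keys\\
$\kappa=\lceil3\log_2N\rceil$, \ $q=2^\kappa$ & Bits per field element, field size\\
$n=200C^2h^2$, \ $D=n^2\kappa$ & Rows per key, bits per key\\
$m=4bD^5$ & Fingerprints per step\\
$\gamma=1/(Nm^4)$ & Slack added to each inequality\\
$d=q^{5h^2n}$ & Dimension\\
$\theta=1/(2d^{2C})$, \ $\epsilon=\theta/(8d)$ & Mass of informative samples, accuracy\\
\bottomrule
\end{tabular}
\caption{Parameters of the construction.}\label{tab:params}
\end{table}

\paragraph{The tree.}
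For $1\le t\le N$, obtain $\pi(t)$ by setting the lowest nonzero base-$b$ digit of $t$ to zero. In particular $\pi(N)=0$. For $b=2$ this is the tree of \citet{fenwick}. Let $\anc(j)$ consist of the nonzero terms of $j,\pi(j),\pi(\pi(j)),\dots$, with $\anc(0)=\emptyset$. Then
\begin{equation}\label{eq:tree}
|\anc(j)|\le h\qquad\text{and}\qquad|\{t:\pi(t)\le j<t\}|\le bh .
\end{equation}
For the second bound, suppose that the lowest nonzero digit of $t$ is in position $i<h$. Then $\pi(t)$ must be $j$ rounded down to a multiple of $b^{i+1}$, which leaves $b-1$ choices of $t$. The only other possibility is $t=N$.

\paragraph{Keys and fingerprints.}
A \emph{key sequence} is a tuple $\bk=(k_1,\dots,k_N)$ with $k_j\in\{0,1\}^D$. We set $k_0=0$. For $j\ge1$, read $k_j$ as the coefficients of $n$ polynomials of degree less than $n$ over $\mathbb F_q$, called its \emph{rows}. Assign distinct points $\zeta_v\in\mathbb F_q$ to the pairs $v=(j,l)$ with $0\le j\le N$ and $l\in[m]$.

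The \emph{fingerprint} $\Phi_{j,l}$ lists, in a fixed order, the values at $\zeta_{j,l}$ of all rows of all keys $k_t$ with $t\in\anc(j)$. It has $\beta_j\le hn\kappa\le D$ bits, and $\Phi_{0,l}$ is empty. Let $f(j,i)$ be the row that contains bit $i$ of $k_j$. Let $f'(j,i)$ be the row whose value contains bit $i$ of $\Phi_{j,l}$. Finally, put $\cV_t=\{(j,l):t\in\anc(j),\ l\in[m]\}$.

\paragraph{Variables.}
We use formal variables that stand for the following $0/1$ functions of a key sequence:
\[
A_{j,i}=\text{bit $i$ of }k_j,\qquad
Z_{v,i}=\text{bit $i$ of }\Phi_v,\qquad
E_v^c=\mathbf 1[\Phi_v=c],\qquad
Y_{v,f}^c=\mathbf 1[\text{row $f$ equals $c$ at }\zeta_v].
\]
The symbol $A_{0,i}$ is the constant $0$. Real polynomials in these variables are reduced by the rule $X^2=X$ for each variable $X$, and by no other relation. We write $\|P\|_1$ for the sum of the absolute coefficients of $P$.

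Given a \emph{reference} key sequence $\bk^\circ$, we drop the superscript $c$ when it is the value taken at $\bk^\circ$. We also put
\[
\delta_{j,i}=A_{j,i}-A_{j,i}(\bk^\circ),\qquad
\bar A_{j,i}=\delta_{j,i}^2,\qquad
\bar Z_{v,i}=(Z_{v,i}-Z_{v,i}(\bk^\circ))^2,\qquad
\bar E_v=1-E_v .
\]
Thus $E$ and $Y$ indicate agreement with the reference, and a bar indicates disagreement.

\paragraph{Public inequalities.}
The \emph{public polynomials} are the following, for every reference and all indices in range:
\begin{align}
&E_{j,l}\big(\bar A_{j,i}-\sigma\,\delta_{j,i}\delta_{j,i'}\big),
&&j\ge1,\ \sigma\in\{0,1\},\tag{I1}\\
&E_{\pi(t),l}\big(E_{j+1,l}-E_{j,l}\big)+E_{j,l}\textstyle\sum_i\bar Z_{j+1,l,i},
&&\pi(t)\le j<t,\tag{I2}\\
&E_{j,l}\bar A_{j,i}Y_{v,f(j,i)}
+\textstyle\sum_{t\in\anc(j)}\sum_{i'}E_{\pi(t),l}\bar Z_{t,l,i'}Y_{v,f'(t,i')}
-E_v\bar A_{j,i},
&&j\ge1,\ v=(j,l'),\tag{I3}\\
&E_{j,l}\bar A_{j,i}\big(n-\textstyle\sum_{l'}Y_{(j,l'),f(j,i)}\big),
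&&j\ge1,\tag{I4}\\
&nE_{\pi(t),l}\bar E_{t,l}-E_{\pi(t),l}\bar Z_{t,l,i}\textstyle\sum_{v\in\cV_t}Y_{v,f'(t,i)},
&&t\ge1,\tag{I5}\\
&E_{0,l}\bar E_{N,l}-\bar Z_{N,l,i}.\tag{I6}
\end{align}
This set does not depend on the true key sequence.

\paragraph{Masked inequalities.}
A \emph{masked index} is a tuple $\omega=(j,l,i,c,s)$, where $0\le j<N$, $l\in[m]$, $i\in[\beta_{j+1}]$, $c$ is a possible value of $\Phi_{j,l}$, and $s\in\{0,\dots,D\}$. For $g\in\{0,1\}^D$ and $w\in\{0,1\}$, define
\[
P_{\omega,g,w}=E_{j,l}^c\Big[\Big(\sum_{i'}g_{i'}A_{j,i'}-s\Big)^2-\Big(Z_{j+1,l,i}-\big((w+s)\bmod2\big)\Big)^2\Big].
\]
The true key sequence $\bk$ determines the bit
\begin{equation}\label{eq:mask}
w=\big(\ip{g}{k_j}+Z_{j+1,l,i}(\bk)\big)\bmod2 .
\end{equation}
With this $w$, with $c=\Phi_{j,l}(\bk)$ and $s=\ip{g}{k_j}$, and with $\bk$ as the reference, the polynomial becomes
\begin{equation}
E_{j,l}\Big[\Big(\sum_{i'}g_{i'}\delta_{j,i'}\Big)^2-\bar Z_{j+1,l,i}\Big].\tag{I7}
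\end{equation}

Let $\Omega$ consist of all public polynomials and all masked indices. Let $\mathcal M$ consist of the constant monomial and all monomials that occur in a public polynomial or in some $P_{\omega,g,w}$.

\begin{lemma}\label{lem:size}
\emph{(a)} Every public polynomial is nonnegative at every key sequence. If \eqref{eq:mask} holds, then $P_{\omega,g,w}(\bk)\ge0$.

\emph{(b)} For a fixed reference and a fixed $g$, the norms $\|P\|_1$ of all instances of \emph{(I1)--(I7)} sum to at most $37Nm^2D^3$.

\emph{(c)} We have $|\Omega|\le d$ and $|\mathcal M|\le d$. At any key sequence, at most $Nm^3$ monomials of $\mathcal M$ are nonzero.
\end{lemma}

\paragraph{The distribution.}
Give each monomial of $\mathcal M$ its own coordinate of $\R^d$, and let $e_0$ be the unit vector of the constant monomial. To a polynomial $P$ with coefficient vector $\operatorname{coef}(P)$, associate the feature vector
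\[
a_P=\tfrac12\big(\operatorname{coef}(P)/\|P\|_1+\gamma e_0\big),
\]
where $0/0=0$. Let $x^*$ be $2D/\gamma$ times the vector of values of the monomials at $\bk$, with zeros in the unused coordinates.

A sample from $\cD=\cD_{\bk}$ is drawn as follows. With probability $1-\theta$, set $a=e_0$. Otherwise draw $\omega\in\Omega$ and $g\in\{0,1\}^D$ uniformly and independently, and set $a=a_P$. Here $P=\omega$ if $\omega$ is public, and $P=P_{\omega,g,w}$ with $w$ from \eqref{eq:mask} if $\omega$ is masked. Then draw $y$ from the logistic model with weights $x^*$. Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:norm}
\|a\|_1\le1,\qquad\ip{a}{x^*}\ge D,\qquad\|x^*\|_p\le2DNm^4(Nm^3)^{1/p}\le N^{1+1/p}m^6 .
\end{equation}
Almost all labels are $+1$. Multiplying $(a,y)$ by a random sign would balance them without changing $F$ or the argument.

\subsection{The lower bound}

The first property of these instances is that an accurate fit reveals a fingerprint of the last key.

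\begin{lemma}\label{lem:decode}
There is a map $\mathrm{Dec}$, independent of $\bk$, such that $\mathrm{Dec}(\hat x)=\Phi_{N,1}(\bk)$ whenever $\Pr_{\cD}[\ip{a}{\hat x}\le0]<\theta/d$. This condition holds whenever $F(\hat x)\le F(x^*)+\epsilon$.
\end{lemma}

The second is that a round reveals at most one new key. Define $\cD_r$ like $\cD$, except that $y=+1$ always and that $w$ is an independent fair bit for masked indices with $j\ge r$. Then $\cD_r$ depends only on $k_1,\dots,k_r$.

\begin{lemma}\label{lem:hide}
Let $1\le r\le N$ and $K\le d^{2C}$. Fix $k_1,\dots,k_{r-1}$ and a bounded function $\phi$ of $K$ samples. If $k_r,\dots,k_N$ are independent and uniform, then
\[
\E\big|\cD^K[\phi]-\cD_r^K[\phi]\big|\le3\cdot2^{-D/2}\|\phi\|_\infty .
\]
\end{lemma}

Together these lemmas give our main result.

\begin{theorem}\label{thm:lower}
Fix $p\in[2,\infty]$, an integer $C\ge1$ and $\nu\in(0,1/6)$. For every sufficiently large $B$ there are $d$, $\epsilon$ and $N$ with the following property. Consider any averaging algorithm with
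\[
K\le(dB)^C,\qquad\max\{S,1/\tau\}\le Q:=(dB/\epsilon)^C,\qquad R<N .
\]
There are a distribution satisfying Assumption~\ref{a2} and a rule for giving valid answers under which its output is $\epsilon$-accurate with probability at most $4/B$. The parameters can be chosen in either of two ways:
\begin{enumerate}
\item[(i)] $N=\Omega\big(B^{p/(p+1)}/\log^{150}B\big)$, with $d,1/\epsilon\le\exp(O(\log^5B))$;
\item[(ii)] $N\ge B^{p/(p+1)-\nu}$, with $d,1/\epsilon\le B^{O(1)}$.
\end{enumerate}
The constants depend only on $p$, $C$ and $\nu$.
\end{theorem}

The worst-case errors can be replaced by a restriction on the messages. In the next theorem, the server sees every message exactly.

\begin{theorem}\label{thm:private}
Take the parameters of Theorem~\ref{thm:lower}. Suppose that in each of $R<N$ rounds the server broadcasts a message, and $M\le Q$ machines reply, each holding $K\le(dB)^C$ samples. Messages are finite strings. Assume one of the following:
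\begin{enumerate}
\item[(a)] the samples are fresh in each round, and each reply takes at most $Q$ values;
\item[(b)] each machine keeps its samples throughout, and replacing them changes the probability of any transcript by a factor of at most $Q$ (pure local differential privacy).
\end{enumerate}
Then, for some distribution satisfying Assumption~\ref{a2}, the server's output is $\epsilon$-accurate with probability at most $4/B$.
\end{theorem}

This bound is also tight for large enough $C$. A machine can report a single random sign with mean $\phi(z)/3$, which satisfies both restrictions. By Hoeffding's inequality, polynomially many such machines supply valid answers to all queries of Theorem~\ref{thm:upper} with high probability.

\section{Comparison with related methods and lower bounds}

\subsubsection*{Comparison with \textsc{FedSN}}
For $p=2$, our instances satisfy the assumptions of \citet{bullins} with smoothness, quasi-self-concordance and both noise parameters at most $1$. Theorem~\ref{thm:lower} is therefore also a lower bound for their class of objectives, within the model of Definition~\ref{def:avg}. It shows that at high accuracy, no choice of local solver or statistic removes the polynomial dependence on $\alpha B$. Algorithm~\ref{alg} communicates Hessians, whereas \textsc{FedSN} communicates vectors. The lower bound covers both message sizes.

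\subsubsection*{Comparison with oracle lower bounds}
\citet{woodworth} bound algorithms that see only stochastic gradients. The exponent $2/3$ appears in the lower bounds of \citet{carmon} for oracles that reveal the objective near a query point, and of \citet{kornowski} for matrix-vector access to a data set. None of these models lets a machine inspect its samples. The difference matters because a data set of polynomial size can be recovered, to the available precision, in one round of averaging: hash its points into buckets, and ask for the mass and mean of each bucket.

\subsubsection*{Comparison with statistical query lower bounds}
\citet{smith} asked how much interaction locally private convex optimization requires, and gave lower bounds for algorithms that use local information about the objective. \citet{daniely} and \citet{dagan} proved lower bounds against arbitrary non-interactive algorithms. Our theorems answer the multi-round question of \citet{dagan} for convex optimization at high accuracy. Their one-round result is stronger in other respects, since it allows constant error, exponentially many queries and arbitrary predictors.

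Our proof also applies to finding a linear separator. Set every label to $+1$ and take $p=2$. By \eqref{eq:norm} the data have margin at least $1/B$, and Lemmas~\ref{lem:decode} and~\ref{lem:hide} show that finding a linear classifier with error $\epsilon$ takes $N$ rounds. Conversely, Theorem~\ref{thm:upper} with radius $B\log(4/\epsilon)$ and accuracy $\epsilon/4$ finds one in $\tilde O(B^{2/3})$ rounds.

\subsubsection*{Comparison with earlier techniques}
Equation~\eqref{eq:mask} iterates the masked parity problem of \citet{kasi}, and Lemma~\ref{lem:hide} is a version of the usual Fourier argument for parities. Treating monomials as coordinates is the linearization of \citet{sherali}, and the fingerprints follow \citet{freivalds}. Conditioning on correct evaluations of a low-degree encoding, to keep errors from growing with depth, is an idea from the no-signaling proofs of \citet{krr}. It was applied to linear programs by \citet{kalairaz}. Our contribution is to realize the chain of parities as a logistic model, and to share fingerprints along a tree so that the total size is nearly linear in $N$. The sharp exponent depends on this size.

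\section{Conclusion}

For fitting logistic models to high accuracy from polynomially many noisy averages, gradients and Hessians are as useful as arbitrary statistics, up to logarithmic factors in the worst-case number of rounds. That number is $\tilde\Theta(B^{p/(p+1)})$ for $2\le p\le\infty$. The result is asymptotic, and we have not optimized its logarithmic factors. It does not address constant accuracy, small dimension, or predictors that are not linear.

\begin{thebibliography}{99}\small
\bibitem[Adil et al.(2024)]{adil} D.~Adil, B.~Bullins, A.~Jambulapati, A.~Sidford. Convex optimization with $p$-norm oracles. arXiv preprint, 2024.
\bibitem[Bach(2010)]{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem[Blum et al.(2003)]{bkw} A.~Blum, A.~Kalai, H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{JACM}, 2003.
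\bibitem[Bullins et al.(2021)]{bullins} B.~Bullins, K.~K.~Patel, O.~Shamir, N.~Srebro, B.~Woodworth. A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954, 2021.
\bibitem[Carmon et al.(2020)]{carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.
\bibitem[Contreras et al.(2024)]{contreras} J.~P.~Contreras, C.~Guzm\'an, D.~Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv preprint, 2024.
\bibitem[Dagan and Feldman(2020)]{dagan} Y.~Dagan, V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[Daniely and Feldman(2019)]{daniely} A.~Daniely, V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem[Doikov and Nesterov(2020)]{doikov} N.~Doikov, Y.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM Journal on Optimization}, 2020.
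\bibitem[Fenwick(1994)]{fenwick} P.~Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 1994.
\bibitem[Freivalds(1977)]{freivalds} R.~Freivalds. Probabilistic machines can use less running time. \emph{IFIP Congress}, 1977.
\bibitem[Kalai and Raz(2016)]{kalairaz} Y.~T.~Kalai, R.~Raz. On the space complexity of linear programming with preprocessing. Conference version with O.~Regev, \emph{ITCS}, 2016.
\bibitem[Kalai et al.(2014)]{krr} Y.~T.~Kalai, R.~Raz, R.~Rothblum. How to delegate computations: the power of no-signaling proofs. \emph{STOC}, 2014.
\bibitem[Karimireddy et al.(2018)]{karimireddy} S.~P.~Karimireddy, S.~Stich, M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv preprint, 2018.
\bibitem[Kasiviswanathan et al.(2011)]{kasi} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
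\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.
\bibitem[Kornowski and Shamir(2025)]{kornowski} G.~Kornowski, O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. \emph{COLT}, 2025.
\bibitem[Sherali and Adams(1990)]{sherali} H.~Sherali, W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 1990.
\bibitem[Smith et al.(2017)]{smith} A.~Smith, A.~Thakurta, J.~Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE Symposium on Security and Privacy}, 2017.
\bibitem[Woodworth et al.(2021)]{woodworth} B.~Woodworth, B.~Bullins, O.~Shamir, N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
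\bibitem[Zhang(2026)]{zhang} J.~Zhang. Enhancing federated learning methods with third-order optimization. arXiv:2611.39291, 2026.
\end{thebibliography}

\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

In this appendix $\|\cdot\|=\|\cdot\|_p$, the point $x^*$ minimizes $F$ over $\cX$, and constants may depend on $p$.

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
The scalar logistic loss $\ell$ satisfies $|\ell'''|\le\ell''$. Hence $\ell''$ changes by a factor of at most $e$ over an interval of length $1$. With $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $\|u\|\le1$, this gives
\[
\ip{g}{u}+\tfrac1{2e}u^\top Hu\le F(x+u)-F(x)\le\ip{g}{u}+\tfrac e2u^\top Hu .
\]
Put $G=F+\chi$ and $\Psi(u)=\ip{g}{u}+\frac e2u^\top Hu+\chi(x+u)-\chi(x)$. Then $G(x+u)-G(x)\le\Psi(u)$. Let $x^\circ$ minimize $G$ over $\cY$ and let $v=(x^\circ-x)/\varrho$. By convexity and the lower bound above,
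\[
\Psi(e^{-2}v)\le e^{-2}\Big(\ip{g}{v}+\tfrac1{2e}v^\top Hv+\chi(x+v)-\chi(x)\Big)
\le e^{-2}\big(G(x+v)-G(x)\big)\le-\frac{\delta}{e^2\varrho}.
\]
Each entry of $g$ and $H$ is the mean of a $[-1,1]$-valued function of one sample. Since $\|u\|_1\le d$, one round determines $\Psi$ to within $3d^2\tau$ on $\{u:\|u\|\le1,\ x+u\in\cY\}$. Minimizing the estimate over this set proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $F(0)-F^*\le1$. For $p=\infty$, iterate Lemma~\ref{lem:newton} with $\cY=\cX$, $\chi=0$ and $\varrho=2B$.

Let $p<\infty$. Integrating the scalar inequality $(|u|^{p-2}u-|v|^{p-2}v)(u-v)\ge2^{2-p}|u-v|^p$ gives $V(u,v)\ge\|(u-v)/B\|^p$. Also $V(x^*,0)\le2^p$, and $V(x^*,\cdot)$ is $O(1/B)$-Lipschitz on $\cX$ by H\"older's inequality.

Consider one pass of the outer loop. Write $\delta_t=F(x_t)-F^*$, and suppose that $\delta_0\le\Delta$. Let $G_t$ be the objective of the $t$-th subproblem and $w_t$ its exact minimizer. Optimality of $w_t$ and convexity of $F$ give
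\[
G_t(w_t)+\Delta V(x^*,w_t)\le G_t(x^*)\le(1-\eta)F(x_t)+\eta F^*+\Delta V(x^*,v_t).
\]
We will compute $v_{t+1}\in\cX$ within distance $\xi=c\epsilon/T$ of $w_t$, for a small constant $c$. Since $F$ is $1$-Lipschitz,
\[
\delta_{t+1}+\Delta V(w_t,v_t)+\Delta V(x^*,v_{t+1})\le(1-\eta)\delta_t+\Delta V(x^*,v_t)+\Delta/T .
\]
Summing over $t$ yields
\[
\eta\sum_{t<T}\delta_t+\Delta\sum_{t<T}\|(w_t-v_t)/B\|^p\le(2^p+2)\Delta .
\]
So the average of the $x_t$ has suboptimality at most $\Delta/2$. By H\"older's inequality we also get
\begin{equation}\label{eq:path}
\sum_{t<T}\big(1+\eta\|w_t-v_t\|\big)=O\big(T+\eta BT^{1-1/p}\big)=O\big(B^{p/(p+1)}\big).
\end{equation}

To compute $v_{t+1}$, try $\varrho=4,8,16,\dots$ in turn, and minimize $G_t$ over $\{v\in\cX:\eta\|v-v_t\|\le\varrho\}$ starting from $v_t$. In the variable $(1-\eta)x_t+\eta v$ this set has diameter at most $2\varrho$, and the initial suboptimality is at most $B+1$. Lemma~\ref{lem:newton} reaches suboptimality $\Delta(\xi/B)^p$ in $O(\varrho\log(B/\epsilon))$ rounds. By the lower bound on $V$, the result $v$ is then within $\xi$ of the constrained minimizer.

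Stop as soon as $\eta\|v-v_t\|\le\varrho/2$. The added constraint is then inactive, so the constrained minimizer is $w_t$. The search stops once $\varrho\ge2\eta\|w_t-v_t\|+2$. In particular $\varrho=O(B)$, so a tolerance $\tau=(\epsilon/(dB))^{O(1)}$ suffices. By \eqref{eq:path}, each of the $O(\log(1/\epsilon))$ passes takes $O(B^{p/(p+1)}\log(B/\epsilon))$ rounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:size}}

\emph{Part (a).} Evaluate the polynomials at an arbitrary key sequence, and note that $E_{0,l}=1$ there.
\begin{itemize}
\item For (I1), $\sigma\delta_{j,i}\delta_{j,i'}\le|\delta_{j,i}|=\bar A_{j,i}$.
\item In (I2), the first term is negative only if $E_{j,l}=1$ and $E_{j+1,l}=0$. Then some $\bar Z_{j+1,l,i}$ equals $1$.
\item For (I3), we may assume $E_v=\bar A_{j,i}=1$. Every $Y$ that appears then equals $1$, because $\anc(t)\subseteq\anc(j)$ for $t\in\anc(j)$. If $E_{j,l}=1$, the first term is $1$. Otherwise some $t\in\anc(j)$ has $E_{t,l}=0$ and $E_{\pi(t),l}=1$, and some $\bar Z_{t,l,i'}$ equals $1$.
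\item In (I4) and (I5), suppose that $\bar A_{j,i}=1$ or $\bar Z_{t,l,i}=1$, respectively. The corresponding row then differs from the reference row. The two agree at fewer than $n$ points, so the sum of the $Y$'s is less than $n$. In (I5) we also have $\bar E_{t,l}=1$.
\item For (I6), $\bar Z_{N,l,i}\le\bar E_{N,l}$.
\end{itemize}
Now evaluate $P_{\omega,g,w}$ at $\bk$. If $\ip{g}{k_j}\ne s$, the first square is at least $1$ and the second is at most $1$. If $\ip{g}{k_j}=s$, the second square vanishes by \eqref{eq:mask}.

\medskip
\emph{Part (b).} The norm $\|\cdot\|_1$ is submultiplicative. Each barred symbol and each $\delta$ has at most two terms and norm at most $2$. Using \eqref{eq:tree} and $n,h,\beta_j\le D$, we obtain the following upper bounds.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
& (I1) & (I2) & (I3) & (I4) & (I5) & (I6) & (I7)\\
\midrule
Instances & $2NmD^2$ & $bhNm$ & $Nm^2D$ & $NmD$ & $NmD$ & $mD$ & $NmD$\\
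Norm of each & $6$ & $4D$ & $6D^2$ & $4m$ & $2n+2|\cV_t|$ & $4$ & $6D^2$\\
Total$/(Nm^2D^3)$ & $12$ & $1$ & $6$ & $4$ & $4$ & $4$ & $6$\\
\bottomrule
\end{tabular}
\end{center}
For (I2) we used $4bhD\le m$, and for (I5) we used $\sum_t|\cV_t|\le hNm$. The last row sums to $37$.

\medskip
\emph{Part (c).} By the table, there are fewer than $Nm^3\le q^3$ index tuples. For fixed indices, a public polynomial depends on the reference only through the following data:
\begin{itemize}
\item one fingerprint and two bits for (I1);
\item at most $h+1$ fingerprints and one bit for (I3);
\item at most three objects, each a fingerprint or a row, for the others.
\end{itemize}
A fingerprint has at most $q^{hn}$ values and a row has $q^n$. So there are at most $q^{3h^2n}$ polynomials for each index tuple. The same number bounds the choices of $(c,s)$ in a masked index. Hence $|\Omega|\le q^{3+3h^2n}\le d$.

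Define the \emph{shape} of a monomial by erasing its superscripts $c$. Expand each barred symbol and each $\delta$ as a combination of $1$ and its variable. For fixed indices this gives a list of possible shapes that does not depend on the reference, and whose length is at most the norm bound in the table. The same is true of the masked polynomials, since for all $c,s,g,w$ their shapes are $E_{j,l}$ times one of $1$, $A_{j,i'}$, $A_{j,i'}A_{j,i''}$ and $Z_{j+1,l,i}$.

There are therefore at most $37Nm^2D^3+1\le Nm^3$ shapes. A shape carries at most two superscripts, so $|\mathcal M|\le q^{3+2hn}\le d$. At a given key sequence, a monomial vanishes unless each superscript is the actual value. So at most one monomial of each shape is nonzero. \qed

\section{Proof of Lemma~\ref{lem:decode}}

We start with the second claim. The binary entropy at a logit $u\ge0$ is at most $(1+u)e^{-u}$. By \eqref{eq:norm} and \eqref{eq:D},
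\[
F(x^*)\le(1+D)e^{-D}\le2^{-D/2}\le\epsilon .
\]
Also $F(\hat x)\ge(1-e^{-D})(\log2)\Pr[\ip{a}{\hat x}\le0]\ge\frac12\Pr[\ip{a}{\hat x}\le0]$. So $F(\hat x)\le F(x^*)+\epsilon$ implies $\Pr[\ip{a}{\hat x}\le0]\le4\epsilon<\theta/d$.

Now assume $\Pr[\ip{a}{\hat x}\le0]<\theta/d$. Then $\ip{e_0}{\hat x}>0$. Since $|\Omega|\le d$, there is a single $g$ such that $\ip{a_P}{\hat x}>0$ for the polynomials $P$ produced by all $\omega\in\Omega$. Define the linear functional
\[
\pE P=\ip{\operatorname{coef}(P)}{\hat x}\,/\,\ip{e_0}{\hat x},\qquad\text{so that }\pE1=1 .
\]
From now on use this $g$, and take $\bk$ as the reference. Every instance $P$ of (I1)--(I7) satisfies $\pE P\ge-\gamma\|P\|_1$. Call $\gamma\|P\|_1$ the \emph{allowance} of the instance, and let $\cE$ be the sum of all allowances. By Lemma~\ref{lem:size}(b),
\begin{equation}\label{eq:allow}
\cE\le37D^3/m^2 .
\end{equation}

Define
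\[
X_{j,l}=E_{j,l}\sum_i\bar A_{j,i},\qquad U_{t,l}=E_{\pi(t),l}\bar E_{t,l}.
\]
Here $X_{j,l}$ measures a collision, meaning a right fingerprint with a wrong key. The polynomial $U_{t,l}$ indicates a passage from a right fingerprint to a wrong one. We will bound each in terms of the other.

Let $e_{j,l}$ be the total allowance of the instances of (I1), (I2) and (I7) with indices $j$ and $l$. Put
\[
u_{j,l}=\pE X_{j,l}+e_{j,l},\qquad u_l=\sum_{j=0}^Nu_{j,l}.
\]
Summing (I1) over $i$ with $\sigma=0$ and $i'=i$ shows that $u_{j,l}\ge0$. For $j=0$ this holds because $X_{0,l}=0$.

\paragraph{Step 1: passing to a wrong fingerprint requires collisions.}
Add to an instance of (I7) the $D^2$ instances of (I1) with the same $j,l$, using $\sigma=g_{i'}g_{i''}$ for the pair of bits $(i',i'')$. The products of $\delta$'s cancel, and the sum is $DX_{j,l}-E_{j,l}\bar Z_{j+1,l,i}$. For $j=0$, (I7) already has this form. Sum over the $\beta_{j+1}$ values of $i$ and add (I2). For $\pi(t)\le j<t$ this gives
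\[
\pE\big[E_{\pi(t),l}(E_{j,l}-E_{j+1,l})\big]\le\beta_{j+1}\big(D\,\pE X_{j,l}+e_{j,l}\big)\le\beta_{j+1}Du_{j,l}\le D^2u_{j,l}.
\]
The left side telescopes in $j$. Since $E_{\pi(t),l}^2=E_{\pi(t),l}$, we get
\begin{equation}\label{eq:leave}
\pE U_{t,l}\le D^2\sum_{j=\pi(t)}^{t-1}u_{j,l}.
\end{equation}

\paragraph{Step 2: each such passage accounts for few collisions.}
Fix $l$. Sum (I3) over all $j$, $l'$ and $i$. Add every instance of (I4) with this $l$, and $D$ times every instance of (I5) with this $l$. Because $t\in\anc(j)$ is equivalent to $(j,l')\in\cV_t$, all terms containing a $Y$ cancel. What remains is
\[
n\sum_jX_{j,l}+nD\sum_t\beta_tU_{t,l}-\sum_{j,l'}X_{j,l'} .
\]
Apply $\pE$. The allowances incurred, together with $\sum_{j,l'}e_{j,l'}$, total at most $D\cE$. Therefore
\[
\sum_{l'}u_{l'}\le nu_l+nD\sum_t\beta_t\,\pE U_{t,l}+D\cE
\le\big(n+nbhD^4\big)u_l+D\cE\le\frac m2u_l+D\cE .
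\]
The second inequality uses \eqref{eq:leave}, \eqref{eq:tree} and $u_{j,l}\ge0$. The third uses $nh\le D$ and $m=4bD^5$.

\paragraph{Step 3: decoding.}
Average the last inequality over $l\in[m]$. This gives $\sum_lu_l\le\frac12\sum_lu_l+D\cE$, so $u_1\le2D\cE$. By (I6), by \eqref{eq:leave} with $t=N$, and by \eqref{eq:allow},
\[
\pE\bar Z_{N,1,i}\le\pE U_{N,1}+\cE\le D^2u_1+\cE\le3D^3\cE\le\frac{111D^6}{m^2}\le\frac14 .
\]
So $\pE Z_{N,1,i}\le1/4$ if bit $i$ of $\Phi_{N,1}(\bk)$ is $0$, and $\pE Z_{N,1,i}\ge3/4$ if it is $1$. The number $\pE Z_{N,1,i}$ is a ratio of two fixed coordinates of $\hat x$. Let $\mathrm{Dec}$ compare each of these ratios with $1/2$, and define it arbitrarily when $\ip{e_0}{\hat x}\le0$. \qed

\section{Proof of Lemma~\ref{lem:hide}}

We may assume $\|\phi\|_\infty=1$. By \eqref{eq:norm} and \eqref{eq:D}, setting all labels to $+1$ changes $\cD^K[\phi]$ by at most $2Ke^{-D}\le2^{-D/2}$. We make this change.

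Condition on which of the $K$ samples are set to $e_0$, and on the indices $\omega$ of the others. These choices have the same law under $\cD$ and $\cD_r$, and are independent of $\bk$. Let $I$ be the set of samples with a masked index, and let $j(u)$ be the first component of the index of sample $u\in I$. Now $\phi$ is a fixed function $\varphi$ of the bits $(g_u,w_u)_{u\in I}$.

For $J\subseteq I$, consider the Fourier character
\[
\chi_J=\prod_{u\in J}(-1)^{w_u+\ip{g_u}{k_{j(u)}}} .
\]
Under $\cD$, the bits have density $\prod_{u\in I}(1+s_u\chi_{\{u\}})$ with respect to the uniform measure, where the signs $s_u\in\{\pm1\}$ depend on $\bk$. Under $\cD_r$, the factors with $j(u)\ge r$ are absent. The two means of $\varphi$ therefore differ by at most
\[
\sum_{J\subseteq I:\ j(u)\ge r\text{ for some }u\in J}|\ip{\varphi}{\chi_J}| ,
\]
where the inner product is taken under the uniform measure.

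For each $J$ in this sum, $\chi_J$ determines a uniformly random key. So it equals any given character with probability at most $2^{-D}$. Parseval's identity gives $\E\ip{\varphi}{\chi_J}^2\le2^{-D}$, and the sum has expectation at most $2^{|I|}2^{-D/2}$. Finally, $\E\,2^{|I|}\le(1+\theta)^K\le e^{1/2}<2$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:private}}

\paragraph{Choice of parameters.}
By \eqref{eq:norm}, Assumption~\ref{a2} holds as soon as $N^{1+1/p}m^6\le B$.

For (i), take $b=2$ and the largest $h$ that satisfies this inequality. Then $D=O(h^5)$, $m=O(h^{25})$ and $\log d=O(h^5)$, with $h\le\log_2B$. Maximality of $h$ gives $N^{1+1/p}=\Omega(B/\log^{150}B)$.

For (ii), take $h$ to be a large constant and $b$ the largest integer that satisfies the inequality. Then $n$ is constant, $m=O(b\log^5B)$ and $d=N^{O(1)}$. Maximality of $b$ gives $N^{1+1/p+6/h}=\Omega(B/\log^{30}B)$. This implies $N\ge B^{p/(p+1)-\nu}$ when $h$, and then $B$, is large enough.

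In both cases, for large $B$ we have $8D^5\le N$ and $N\le B\le q\le d$. Also $1/\epsilon=16d^{2C+1}$. Hence $K\le d^{2C}$ and $Q\le d^{6C^2}$, and \eqref{eq:D} gives
\begin{equation}\label{eq:budget}
3RQ^3\,2^{-D/2}\le3/d\le3/B .
\end{equation}
In both proofs we draw $\bk$ uniformly. It suffices to bound the average success probability by $4/B$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an \emph{ideal} execution, in which each query $\phi$ of round $r$ is answered by $\cD_r^K[\phi]$. By induction, the queries of round $r$ depend only on $k_1,\dots,k_{r-1}$ and the algorithm's coins. Since $R<N$, the output is independent of $k_N$. The fingerprint $\Phi_{N,1}$ is a function of $k_N$ and is uniform on $\mathbb F_q^n$. By Lemma~\ref{lem:decode}, the output is $\epsilon$-accurate with probability at most $q^{-n}\le1/B$.

The real rule answers $\cD_r^K[\phi]$ when this is within $\tau$ of $\cD^K[\phi]$, and answers $\cD^K[\phi]$ otherwise. It is always valid. The real and ideal executions coincide unless some ideal answer is invalid. By Lemma~\ref{lem:hide}, Markov's inequality and a union bound, this has probability at most $3RS\,2^{-D/2}/\tau$. By \eqref{eq:budget}, that is at most $3/B$.
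\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Fix the transcript up to and including the broadcast of round $r$. Given this transcript and $\bk$, the replies of the machines are independent, because the probability of a transcript factors over the machines.

Consider one machine, with samples $\mathbf z$. In case (a), let $L_\mu(\mathbf z)$ be the probability that it replies $\mu$. In case (b), let $L_\mu(\mathbf z)$ be the likelihood of its earlier replies followed by $\mu$. Put $L=\sum_\mu L_\mu$, and rescale so that $\sup L=1$. The reply equals $\mu$ with probability $\cD^K[L_\mu]/\cD^K[L]$. In both cases,
\[
L\ge1/Q\qquad\text{and}\qquad\sum_\mu\|L_\mu\|_\infty\le Q .
\]
In case (a) this holds because $L\equiv1$ and there are at most $Q$ replies. In case (b) it holds because $L$ and each $L_\mu$ vary by a factor of at most $Q$ as $\mathbf z$ varies.

In the ideal execution, draw the reply with probabilities $\cD_r^K[L_\mu]/\cD_r^K[L]$ instead. The ideal transcript before the replies of round $r$ is then generated from $k_1,\dots,k_{r-1}$ and independent coins. As before, the ideal output is $\epsilon$-accurate with probability at most $1/B$.

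The total variation distance between the real and ideal laws of the reply is at most
\[
\frac Q2\Big(\sum_\mu\big|\cD^K[L_\mu]-\cD_r^K[L_\mu]\big|+\big|\cD^K[L]-\cD_r^K[L]\big|\Big).
\]
By Lemma~\ref{lem:hide}, its expectation in the ideal execution is at most $3Q^2\,2^{-D/2}$. Couple the two executions one reply at a time. They differ with probability at most $3MRQ^2\,2^{-D/2}$, which is at most $3/B$ by \eqref{eq:budget}.
\end{proof}

\end{document}
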